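# The Price of Splitting Videos: How Much Can Chunks Help or Hurt LRU?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viewers often abandon a video early, which suggests running LRU on chunks instead of whole files. Maggi, Gkatzikis, Paschos and Leguay proved, under Che's approximation and a technical condition, that finer chunks reduce core network traffic. We determine how far this fails without the condition, and we do so for the exact cache. We consider independent requests for equally sized videos with a common audience retention curve. The cache holds $C$ videos and every chunk is cacheable. For any two fixed splits, we prove that the worst-case ratio of their traffics over all popularity laws is $(\kappa+o(1))\ln C$ as $C\to\infty$, and we give a formula for $\kappa$. For a strictly decreasing retention curve, a refinement has $\kappa>0$ if it cuts the last chunk, and a bounded ratio otherwise. Relative to whole-file LRU, chunking multiplies the traffic by a factor between $r$ and $(w-r+o(1))\ln C$. Here $w$ is the mean requested fraction of a video and $r$ is the fraction of viewers who reach the last chunk. Both ends are asymptotically sharp.

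## I. Introduction

Video caches are deployed to keep traffic off the core network. A cache that handles whole files serves this purpose poorly when viewers leave early, because it downloads and stores parts that nobody watches. The *chunk-LRU* policy of Maggi et al. [1] cuts each video into chunks and applies the Least Recently Used rule to them.

The central theorem on this policy, [1, Thm. 2], states that subdividing the chunks lowers the traffic. It relies on Che's approximation [2] and on a monotonicity condition. The numerical evidence reported in [1] suggests that this condition fails only for tiny caches with very concentrated popularity. One may therefore hope to remove it, or at least to show that subdividing never costs more than a constant factor.

Chunking has a side effect, however. Whole-file LRU refreshes the end of a popular video whenever anyone starts watching it. Chunk-LRU refreshes it only when someone gets that far, so it may be displaced by the beginnings of unpopular videos. We ask two questions: *i) how much can chunking gain over whole-file LRU*, and *ii) how much can be lost by replacing one split with another?*

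### A. Related Work

The choice of chunks for partial caching is studied in [3], and a variant of LRU that admits one chunk at a time in [4]. Apart from [1], the closest work is that of Bari, de Veciana and Kesidis [5] on LRU for layered objects. They justify a working-set approximation asymptotically and observe in their evaluation that more layers are not always better. The existence of an anomaly is therefore known. To our knowledge, its size has not been determined, nor has it been shown to be unbounded. Caching at two granularities under adversarial requests is treated in [6].

Che's approximation goes back to Fagin [7] and is justified for large caches in [8], [9]. These results do not answer our questions. We need the *relative* error of a miss rate that may tend to zero, uniformly over all popularity laws.

Whole-file LRU under independent requests has been compared with the static optimum, both without assumptions on popularity [10] and for Zipf laws [11]. It was recently compared with the offline optimum in [12]. These works do not compare two granularities of LRU.

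We borrow three ideas. Logarithms in paging classically come from coupon collecting [13]. Describing an LRU list by independent exponential ages is standard [14]. The monotonicity used for Theorem 1 is a conditional form of the convexity of the LRU miss ratio [15].

### B. Main contributions

We analyze the exact stationary cache. Unless stated otherwise, the videos have equal sizes and a common retention curve, and no part of a video is excluded from the cache.

- We prove that chunking divides the traffic of LRU by at most $1/r$, and that this is asymptotically sharp (Theorem 1).
- For every retention curve and every pair of fixed splits, we find the exact coefficient of $\ln C$ in the worst-case traffic ratio (Theorem 2). This is our main result.
- We show that the loss occurs in large caches with no dominant video, and also under the approximation used in [1]. A loss of any $o(C)$ extra memory cannot repair it: the ratio stays unbounded. Tuning the tail drop factor of [1] does not remove the worst case either (Theorem 3).
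- We identify exactly which refinements can lose an unbounded factor (Corollary 2).
- With video-dependent curves and splits, we show that the loss relative to whole-file LRU is still $O(\ln C)$ (Proposition 1).

All proofs are in the Appendix.

## II. System Model

The cache has integer capacity $C\ge1$. A *catalog* consists of $M>C$ videos of unit size, requested according to independent Poisson processes with rates $p_1\ge\dots\ge p_M>0$. We study ratios of traffics, so the rates need not sum to one.

### A. Viewing Behavior

We use the viewing abandonment model of [1]. Each viewer independently watches a prefix of the video and reaches position $\tau$ with probability $R(\tau)$. The *audience retention rate* $R$ is non-increasing and positive on $[0,1)$, with $R(0)=1$.

A *split* $\mathbf x$ is a finite sequence $0=x_0<\dots<x_N=1$. A viewer requests the $k$-th chunk $[x_{k-1},x_k)$ upon reaching its start. Set $a_{\mathbf x}(\tau)=R(x_{k-1})$ on this chunk, and define

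$$
w_{\mathbf x}=\int_0^1a_{\mathbf x}(\tau)\,d\tau,\qquad r_{\mathbf x}=R(x_{N-1}),\qquad \varphi_{\mathbf x}(s)=\int_0^1e^{-s\,a_{\mathbf x}(\tau)/r_{\mathbf x}}\,d\tau .
$$

Thus $w_{\mathbf x}$ is the mean volume requested by a viewer, and $r_{\mathbf x}$ is the probability that the last chunk is requested. A split $\mathbf z$ is a *sub-split* of $\mathbf x$ if it contains all the points of $\mathbf x$.

### B. The Chunk-LRU Policy

Each viewing is instantaneous and requests its chunks in playback order. A missing chunk is downloaded in full and stored, after evicting as few least recently used chunks as necessary. We write $B(\mathbf x)$ for the stationary volume downloaded per unit time. The split with one chunk gives whole-file LRU, whose traffic we denote by $B_{\rm LRU}$.

In [1] the policy also has a *tail drop factor* $\nu$. The chunks are truncated at $\nu$, and the part $[\nu,1]$ is downloaded as it is watched and never stored. We take $\nu=1$ except where we write $B(\mathbf x,\nu)$.

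## III. Limits on the Benefit of Chunking

**Theorem 1.** *For every split $\mathbf z$, every capacity and every catalog,*

$$B(\mathbf z)\ge r_{\mathbf z}\,B_{\rm LRU}.$$

*The infimum of $B(\mathbf z)/B_{\rm LRU}$ over catalogs tends to $r_{\mathbf z}$ as $C\to\infty$. Moreover, $B(\mathbf z,\nu)\ge R(1^-)B_{\rm LRU}$ for every $\nu$.*

For instance, if half of the viewers finish the video, then no choice of chunks and tail drop factor saves more than half of the traffic of LRU.

## IV. The Cost of Changing the Split

### A. The Worst Case for Two Splits

For two splits $\mathbf x$ and $\mathbf z$, not necessarily nested, define

$$
\kappa(\mathbf x,\mathbf z)=\frac{r_{\mathbf z}}{r_{\mathbf x}}\ \sup_{0<u\le s}\ \frac{\big[\varphi_{\mathbf x}(s)-\varphi_{\mathbf z}(u)\big]^+}{u\,|\varphi_{\mathbf x}'(s)|}. \tag{1}
$$

**Theorem 2.** *Fix $R$, $\mathbf x$ and $\mathbf z$. Then $\kappa=\kappa(\mathbf x,\mathbf z)$ is finite, and*

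$$\sup_{\text{catalogs}}\frac{B(\mathbf z)}{B(\mathbf x)}=(\kappa+o(1))\ln C\qquad\text{as }C\to\infty .$$

*For every $\varepsilon>0$ there is a constant $A$, depending only on $\varepsilon,R,\mathbf x,\mathbf z$, such that every capacity and every catalog satisfy*

$$B(\mathbf z)\le\big((\kappa+\varepsilon)\ln C+A\big)B(\mathbf x).$$

Since $\varphi_{\mathbf z}$ is decreasing, $\kappa=0$ exactly when $\varphi_{\mathbf z}\ge\varphi_{\mathbf x}$ everywhere. Whether a logarithmic loss is possible is thus decided by comparing two Laplace transforms.

The lower bound in Theorem 2 holds in a stronger form.

**Theorem 3.** *Suppose that $\kappa>0$, and let $d=d(C)$ be positive integers with $d=o(C)$. There are catalogs on which $\mathbf z$ with capacity $C+d$ generates at least*

$$(\kappa-o(1))\ln(C/d)$$

*times the traffic of $\mathbf x$ with capacity $C$. In addition:*

1. *These catalogs have only two distinct popularities, and no video receives more than a fraction $(1+o(1))/C$ of the requests.*
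2. *The bound also holds when both traffics are computed by Che's approximation, as in [1].*
3. *After the popularity of one video is raised, the bound on the exact traffic holds even if $\mathbf z$ uses its best tail drop factor.*

### B. Comparison with Whole-File LRU

**Corollary 1.** *For fixed $R$ and $\mathbf z$, as $C\to\infty$,*

$$\sup_{\text{catalogs}}\frac{B(\mathbf z)}{B_{\rm LRU}}=(w_{\mathbf z}-r_{\mathbf z}+o(1))\ln C .$$

Here is an informal explanation, with $w=w_{\mathbf z}$ and $r=r_{\mathbf z}$. Let equally popular videos occupy all but $n$ slots of the cache, and let unpopular videos arrive at total rate $1$. Under whole-file LRU, an unpopular video stays for a time $n$. If each popular video has a rate slightly above $(\ln C)/n$, then all of them are refreshed within that time, and the traffic is about $1$.

Under chunk-LRU, refreshing nearly all the last chunks takes a time $n/r$. During that time the unpopular videos bring in a volume $wn/r$, of which only $n$ fits in the spare slots. The excess displaces last chunks, each requested at rate $r(\ln C)/n$. The resulting traffic is $(w-r)\ln C$.

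### C. Sub-Splitting

**Corollary 2.** *Let $\mathbf z$ be a sub-split of $\mathbf x$.*

1. *If $r_{\mathbf z}<r_{\mathbf x}$, then $\kappa>0$ and*
$$\frac{w_{\mathbf z}}{w_{\mathbf x}}-\frac{r_{\mathbf z}}{r_{\mathbf x}}\ \le\ \kappa\ \le\ 1-\frac{r_{\mathbf z}}{r_{\mathbf x}} .$$
2. *If $r_{\mathbf z}=r_{\mathbf x}$, then every capacity and every catalog satisfy*
$$B(\mathbf z)\le \frac{w_{\mathbf z}}{r_{\mathbf x}(1-x_{N-1})}\,B(\mathbf x).$$

For strictly decreasing $R$, a refinement can therefore lose an unbounded factor *if and only if it cuts the last chunk*. By Theorem 3, there is no such curve for which the condition in [1, Thm. 2] can simply be dropped.

The effect does not fade when the chunks are already small. Under the truncated exponential model of [1], passing from $N$ to $jN$ equal chunks gives $w_{\mathbf z}/w_{\mathbf x}\to1$ and $r_{\mathbf z}/r_{\mathbf x}\to1/j$ as $N\to\infty$. Hence $\kappa\to1-1/j$. For $R(\tau)=1-\tau$, passing from 4 to 20 equal chunks gives $0.64\le\kappa\le0.8$.

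### D. Video-Dependent Retention

**Proposition 1.** *Let each video have its own retention curve and its own split, with $\nu=1$. For every capacity and every catalog, the traffic of chunk-LRU is at most $(3+2\ln C)B_{\rm LRU}$.*

Together with Corollary 1, this shows that $\ln C$ is also the order of the worst case in this wider model.

## V. Conclusions

For a fixed retention curve and split, chunking improves LRU by at most a constant factor, while it can worsen LRU by a factor logarithmic in the cache size. We found the sharp constant in both directions, and the coefficient of the logarithm for any two splits. For a designer, the results single out the last chunk: refinements that leave it intact carry a bounded risk.

These are worst-case statements. Our hard catalogs have hit ratios close to one, as any example with a large ratio must, and they do not contradict the Zipf experiments of [1]. We leave open the sharp coefficient for video-dependent retention curves and for infinitesimal chunks.

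## VI. Appendix

### A. Notation and Two Lemmas

Write $\alpha=a_{\mathbf x}/r_{\mathbf x}$, $\beta=a_{\mathbf z}/r_{\mathbf z}$, $\varphi=\varphi_{\mathbf x}$ and $\psi=\varphi_{\mathbf z}$. Let $\Theta=\max(1/r_{\mathbf x},1/r_{\mathbf z})$, and let $\Delta$ be the length of the shorter of the two last chunks. Then $1\le\alpha,\beta\le\Theta$, and each of these functions equals $1$ on its last chunk.

Let $X_1,\dots,X_M$ be independent exponential variables with rates $p_1,\dots,p_M$. Define

$$v_j(t)=\big|\{\tau:X_j\le t\alpha(\tau)\}\big|,\qquad V=\sum_jv_j,\qquad V_{-i}=V-v_i .$$

Then $\mathbb Ev_j(t)=1-\varphi(p_jt)$, and

$$v_j(t)=1\ \text{ if }X_j\le t,\qquad v_j(t)\le1-\Delta\ \text{ if }X_j>t,\qquad v_j(t)=0\ \text{ if }X_j>\Theta t. \tag{2}$$

Almost surely no two videos share a jump time, so $V$ is a right-continuous step function with jumps of size at most $1$. Define $\tilde v_j,\tilde V,\tilde V_{-i}$ in the same way from $\beta$. They have the same properties, with $\psi$ in place of $\varphi$.

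Let $\mu_i(\tau)$ be the probability that, under $\mathbf x$, a request for the chunk of video $i$ containing $\tau$ is a miss. Then

$$B(\mathbf x)=r_{\mathbf x}\sum_ip_i\int_0^1\alpha(\tau)\mu_i(\tau)\,d\tau .$$

**Lemma 1.** *We have*

$$\Pr\big(\tau+V_{-i}(X_i/\alpha(\tau))>C\big)\le\mu_i(\tau)\le\Pr\big(V_{-i}(X_i/\alpha(\tau))>C-1\big),$$

*with equality on the right for the last chunk.*

*Proof.* While a chunk remains in the cache, so does every chunk requested after it. Hence a request is a miss exactly when the distinct chunks requested since the previous request for that chunk, itself included, have total size above $C$.

The chunk's own video contributes at most $1$ to this size. It contributes at least the right endpoint of the chunk, because the current viewer has just requested all the earlier chunks.

The time since the previous request is distributed as $X_i/a_{\mathbf x}(\tau)$ and is independent of the other videos. In a window of length $t$, the requested part of video $j$ is a prefix that contains $\tau'$ with probability $1-e^{-p_ja_{\mathbf x}(\tau')t}$. Its size is therefore distributed as $v_j(r_{\mathbf x}t)$, independently over $j$. ∎

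The same proof gives the two inequalities with a tail drop factor, when positions are restricted to $[0,\nu]$. It also shows that the traffic is non-increasing in the capacity.

Let $F_i$ be the event that at least $C$ videos $j\ne i$ have $X_j\le X_i$. Exactly $M-C$ of these events occur, and $F_i$ implies $V_{-i}(X_i)\ge C$. Applying Lemma 1 to last chunks gives

$$B_{\rm LRU}=\sum_ip_i\Pr(F_i)\ge\sum_{i>C}p_i,\qquad B(\mathbf x)\ge r_{\mathbf x}\Delta\,B_{\rm LRU}. \tag{3}$$

**Lemma 2.** *Let $\Pi$ be a Poisson process of rate $1$, and let $t_1\ge\dots\ge t_k>0$. Then*

$$\sum_{n=1}^k\frac{\Pr(\Pi(t_n)\ge n)}{t_n}\le1 .$$

*Proof.* The function $t\mapsto\mathbb E(\Pi(t)-n)^+$ vanishes at $0$ and has the non-decreasing derivative $\Pr(\Pi(t)\ge n)$. Hence $g_n(t)=\mathbb E(\Pi(t)-n)^+/t$ is non-decreasing. Put $t_{k+1}=t_k$. The $n$-th term of the sum equals

$$g_{n-1}(t_n)-g_n(t_n)\le g_{n-1}(t_n)-g_n(t_{n+1}).$$

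These bounds telescope to at most $g_0(t_1)=1$. ∎

### B. Proof of Theorem 1

Order the points $(i,\tau)$ by increasing $X_i/\beta(\tau)$, breaking ties by $\tau$. The points that precede $(i,\tau)$ have measure $\tau+\tilde V_{-i}(X_i/\beta(\tau))$. Let $u_i\in[0,1]$ be the measure of the set of $\tau$ for which this quantity exceeds $C$. Then $\sum_iu_i\ge M-C$, and Lemma 1 gives

$$B(\mathbf z)\ge r_{\mathbf z}\,\mathbb E\sum_ip_iu_i .$$

Condition on the sorted values $y_1<\dots<y_M$ of the $X_i$. Since all videos share $\beta$, these values determine the quantity $u_{(j)}$ of the video that holds $y_j$.

Let $\bar p_j$ be the conditional mean rate of that video. An assignment $\sigma$ of videos to values has conditional probability proportional to $\exp(-\sum_jp_{\sigma(j)}y_j)$. Of two assignments that differ by exchanging positions $j$ and $j+1$, the one with the larger rate at $j$ is at least as likely. Thus $\bar p_1\ge\dots\ge\bar p_M$, and so

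$$\sum_j\bar p_ju_{(j)}\ge\sum_{j>C}\bar p_j .$$

The right side has mean $B_{\rm LRU}$ by (3), which proves the first claim.

With a tail drop factor, order only the points with $\tau\le\nu$ and count the tail in $u_i$. We still have $\sum_iu_i\ge M-C$, and each point of video $i$ is requested at rate at least $p_iR(1^-)$. The same argument proves the last claim.

For sharpness, take $M=C+n$ videos of rate $1$, with $n=\lceil\sqrt C\rceil$. Then $B_{\rm LRU}=n$. The set $Q$ of points with $\tilde V(X_i/\beta(\tau))>C-1$ has measure at most $n+2$. By Lemma 1, $B(\mathbf z)\le r_{\mathbf z}\mathbb E\int_Q\beta$.

Define $t_0$ by $M\psi(t_0)=2n+2$. Then $t_0\to\infty$ and $Me^{-t_0}=O(n)$. The variable $M-\tilde V(t_0)$ has mean $2n+2$ and variance at most $2n+2$, so $\Pr(\tilde V(t_0)>C-1)=O(1/n)$. Outside this event, every point of $Q$ has $X_i>t_0\beta(\tau)$.

Choose $\gamma>0$ such that $\beta\ge1+\gamma$ wherever $\beta\neq1$. The points of $Q$ with $\beta\ne1$ have expected measure at most $Me^{-(1+\gamma)t_0}+O(1)=o(n)$. Hence $B(\mathbf z)\le(r_{\mathbf z}+o(1))n$. ∎

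### C. Proof of Theorem 2

We first check that $\kappa$ is finite. If $u\ge1$, the fraction inside the supremum in (1) is at most $1$, since $|\varphi'|\ge\varphi$. If $u<1$ and the numerator is positive, then $e^{-s}>e^{-\Theta u}$, so $s<\Theta$. The numerator is then at most $\Theta u$, while $|\varphi'(s)|\ge e^{-\Theta^2}$.

The lower bound is trivial if $\kappa=0$, and otherwise follows from Theorem 3 with $d=1$. We prove the upper bound. Implied constants in this subsection depend only on $R,\mathbf x,\mathbf z$.

Call the videos $1,\dots,C$ *hot* and the others *cold*. Scale the rates so that the cold rates sum to $1$. By (3), $B(\mathbf x)\ge r_{\mathbf x}\Delta$, so an additive error $O(\varepsilon)$ is also $O(\varepsilon)B(\mathbf x)$.

Realize each cold $X_j$ as the first point of a Poisson process of rate $p_j$, and let $\Pi$ be the superposition of these independent processes. It has rate $1$ and is independent of $\mathcal H=(X_1,\dots,X_C)$. At most $\Pi(t)$ cold videos have $X_j\le t$.

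**Step 1: extracting the logarithm.** For hot $i$, put

$$\xi_i=p_iX_i,\qquad t_{i\tau}=\frac{X_i}{\beta(\tau)},\qquad Y_i=\int_0^1\frac{\mathbf 1\{\tilde V_{-i}(t_{i\tau})>C-1\}}{t_{i\tau}}\,d\tau .$$

The $\xi_i$ are standard exponential variables, and $p_i\beta(\tau)=\xi_i/t_{i\tau}$. Cold videos generate traffic at most $1$, so Lemma 1 gives

$$B(\mathbf z)\le1+r_{\mathbf z}\,\mathbb E\sum_{i\le C}\xi_iY_i. \tag{4}$$

Rank the hot videos by decreasing $X_i$, and suppose that $i$ has rank $k$. By (2), the other hot videos contribute at most $C-1-(k-1)\Delta$ to $\tilde V_{-i}(X_i)$. If $Y_i>0$, the cold videos must therefore contribute more than $(k-1)\Delta$. With $n_k=\lfloor(k-1)\Delta\rfloor+1$, this gives

$$Y_i\le\frac{\Theta}{X_i}\,\mathbf 1\{\Pi(\Theta X_i)\ge n_k\}. \tag{5}$$

Each value of $n_k$ is shared by at most $2/\Delta$ ranks. For each value, choose the rank for which the right side of (5) has the largest conditional mean. Lemma 2, applied to the chosen ranks, yields

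$$\mathbb E\Big[\sum_{i\le C}Y_i\ \Big|\ \mathcal H\Big]\le\frac{2\Theta^2}{\Delta}. \tag{6}$$

For a threshold $L\ge1$, call a hot video *late* if $\xi_i>L$. We have

$$\xi_i\le L+\Big(\max_{j\le C}\xi_j-\ln C\Big)^++\mathbf 1\{i\text{ late}\}\ln C .$$

The middle term depends only on $\mathcal H$ and has mean at most $Ce^{-\ln C}=1$. Hence (4) and (6) imply

$$B(\mathbf z)\le O(L)+r_{\mathbf z}\ln C\cdot\mathbb E\sum_{i\text{ late}}Y_i .$$

Fix $\varepsilon\in(0,1)$. It now suffices to find $L$, independent of the capacity and the catalog, such that

$$r_{\mathbf z}\,\mathbb E\sum_{i\text{ late}}Y_i\le(\kappa+O(\varepsilon))B(\mathbf x). \tag{7}$$

Put $H=\varepsilon^{-8}$ and $m(t)=\sum_{j\le C}e^{-p_jt}$. We will choose a constant $m_0$, and then $L\ge1/\varepsilon$. Every late video is of at least one of three types:

- Type I: $X_i>H$.
- Type II: $X_i\le H$ and $m(X_i)>m_0$.
- Type III: $m(X_i)\le m_0$.

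Type I obeys a law of large numbers and produces $\kappa$. We show that the other two types are negligible.

**Step 2: a uniform law of large numbers.** Define

$$T=\inf\{t:V(t)>C+1\},\qquad \tilde T=\max\big(H/\Theta,\ \inf\{t:\tilde V(t)>C-1\}\big).$$

If $M=C+1$, then $T=\infty$ and we set $V(T)=M$. In all cases,

$$V(T)-\tilde V(\tilde T)\le3. \tag{8}$$

Let

$$D(n,t)=\sum_{j\ge n}\big(\mathbf 1\{X_j\le t\}-\Pr(X_j\le t)\big).$$

We claim that there is an event $G$ of probability $1-O(\varepsilon^2)$ on which

$$|D(n,t)|\le2\varepsilon^2t\qquad\text{for all }n\text{ and all }t\ge\tilde T. \tag{9}$$

Let $t_*$ be the least $t\ge H/\Theta$ with $m(t)\le8\Theta t/\Delta$. We first show that $\tilde T\ge t_*$ with probability $1-O(1/H)$. This is clear if $t_*=H/\Theta$. Otherwise $m(t_*)=8\Theta t_*/\Delta$. By Chebyshev's inequality, with probability $1-O(1/H)$, at least $4\Theta t_*/\Delta$ hot videos have $X_j>t_*$, and $\Pi(\Theta t_*)\le2\Theta t_*$. Then (2) gives

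$$\tilde V(t_*)\le C-2\Theta t_*\le C-1,$$

so $\tilde T\ge t_*$.

For $t\ge t_*$, the variances of the summands of $D(1,t)$ add up to at most $m(t)+t=O(t)$. Also, the expected number of $X_j$ in $(t,t']$ is at most $m(t)-m(t')+t'-t$.

Consider a block $[b,2b]$ with $b=2^lt_*$ and $l\ge0$. It has a grid of $O(\varepsilon^{-2})$ points, including its endpoints, such that the expected number of $X_j$ between neighboring points is at most $\varepsilon^2b$. At each grid point $t$, Kolmogorov's maximal inequality gives

$$\Pr\big(\max_n|D(n,t)|>\varepsilon^2b\big)=O(\varepsilon^{-4}/b).$$

If none of these events occurs, then monotonicity of the counts gives $|D(n,t)|\le2\varepsilon^2b$ throughout the block. The failure probabilities of all blocks sum to $O(\varepsilon^{-6}/H)=O(\varepsilon^2)$. This proves the claim.

**Step 3: Type I.** Define

$$\Lambda=r_{\mathbf x}\sum_jp_j\int_0^1\alpha(\tau)\,\mathbf 1\{X_j>T\alpha(\tau)\}\,d\tau .$$

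If $X_j/\alpha(\tau)>T$, then $V_{-j}(X_j/\alpha(\tau))>C$. Hence $\mathbb E\Lambda\le B(\mathbf x)$ by Lemma 1. Keeping only the last chunks gives

$$\sum_{j:X_j>T}p_j=O(\Lambda). \tag{10}$$

A late video has $Y_i\le\Theta/X_i\le\Theta\varepsilon p_i$. By (10), the late videos with $X_i>T$ therefore contribute $O(\varepsilon)B(\mathbf x)$ to (7).

Let $S$ be the sum of $Y_i$ over the late videos with $H<X_i\le T$. Every point $(i,\tau)$ counted in $S$ has $t_{i\tau}\ge\tilde T$, and the points with equality have measure at most $1$. Thus

$$S\le\frac{Z+1}{\tilde T},\qquad\text{where}\quad Z=\sum_{i\text{ late},\ X_i\le T}\big(1-\tilde v_i(\tilde T)\big).$$

We show that, on $G$,

$$r_{\mathbf z}S\le(\kappa+O(\varepsilon))\Lambda+O(\varepsilon). \tag{11}$$

If $T\le\tilde T$, then $Z=0$. If $T\ge\Theta\tilde T$, then (2) gives $v_j(T)\ge\tilde v_j(\tilde T)$ for every $j$, and (8) gives $Z\le3$. Since $1/\tilde T=O(\varepsilon)$, inequality (11) holds in both cases.

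Now suppose that $\tilde T<T<\Theta\tilde T$. Let $J=\{j:p_jT\le1/\varepsilon\}$, which is a final segment of $\{1,\dots,M\}$. Consider the terms $v_j(T)-\tilde v_j(\tilde T)$ of (8) with $j\notin J$.

- The terms with $X_j\le T$ are nonnegative and include all the terms of $Z$.
- The terms with $X_j>T$ are at least $-1$. By (10), there are $O(\varepsilon T\Lambda)$ of them.

It follows that

$$Z\le3+O(\varepsilon\tilde T\Lambda)+\sum_{j\in J}\big(\tilde v_j(\tilde T)-v_j(T)\big). \tag{12}$$

Apply (9) at the times $\tilde T\beta(\tau)$ and $T\alpha(\tau)$, and integrate over $\tau$. Then use (1) with $u=p_j\tilde T$ and $s=p_jT$. The last sum in (12) is at most

$$\sum_{j\in J}\big(\varphi(p_jT)-\psi(p_j\tilde T)\big)+O(\varepsilon^2\tilde T)\ \le\ \kappa\,\frac{r_{\mathbf x}}{r_{\mathbf z}}\,\tilde T\sum_{j\in J}p_j|\varphi'(p_jT)|+O(\varepsilon^2\tilde T). \tag{13}$$

The rates in $J$ are non-increasing and at most $1/(\varepsilon T)$. Summation by parts and (9) therefore give, for $T\le t\le\Theta T$,

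$$\Big|\sum_{j\in J}p_j\big(\mathbf 1\{X_j>t\}-e^{-p_jt}\big)\Big|\le\frac2{\varepsilon T}\max_n|D(n,t)|=O(\varepsilon).$$

Take $t=T\alpha(\tau)$, multiply by $r_{\mathbf x}\alpha(\tau)$ and integrate. We obtain

$$r_{\mathbf x}\sum_{j\in J}p_j|\varphi'(p_jT)|\le\Lambda+O(\varepsilon).$$

Together with (12) and (13), this proves (11).

It remains to bound $S$ outside $G$. Among the videos that contribute to $S$, let $i$ have the largest rank $k$. By (5), $S\le\Theta k/X_i$ and $(k-1)\Delta<\Pi(\Theta X_i)$. Since $X_i>H\ge1$,

$$S=O\Big(1+\sup_{t\ge1}\Pi(t)/t\Big).$$

The process $\Pi(t)/t$ is a reversed martingale, so Doob's inequality gives $\mathbb ES^2=O(1)$. By Cauchy–Schwarz, $\mathbb E[S\mathbf 1_{G^c}]=O(\varepsilon)$. Type I thus contributes at most $(\kappa+O(\varepsilon))B(\mathbf x)$ to (7).

**Step 4: Type II.** This type is empty if $C\le m_0$. Otherwise define $t_0$ by $m(t_0)=m_0$. By Chebyshev's inequality, at least $m_0/2$ hot videos have $X_j>t_0$, except on an event of probability at most $4/m_0$. That event depends only on $\mathcal H$, so by (6) it contributes $O(1/m_0)$.

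Outside that event, every video of Type II has $X_i<t_0$, so its rank satisfies $k-1\ge m_0/2$. Using (5) and $\Pr(\Pi(t)\ge n)\le t^n/n!$, we bound the total contribution of Type II by

$$O\Big(\frac1{m_0}+\sum_{n>m_0\Delta/2}\frac{(\Theta H)^{n-1}}{n!}\Big).$$

Choose $m_0$ so large that this is $O(\varepsilon)$.

**Step 5: Type III.** Condition on $X_i=t$, where $m(t)\le m_0$. Let $I$ be the set of hot videos $j\ne i$ with $e^{-p_jt}\le1/2$, and let $k=C-|I|$. Then $1\le k\le2m_0+1$.

If $Y_i>0$, then at least $C$ other videos have $X_j\le\Theta t$. In particular, at least $k$ videos outside $I\cup\{i\}$ do. By concavity of the exponential distribution function,

$$\Pr(X_j\le t\mid X_j\le\Theta t)\ge1/\Theta .$$

Condition on the set of videos outside $I\cup\{i\}$ with $X_j\le\Theta t$. If it has at least $k$ members, its first $k$ members all have $X_j\le t$ with probability at least $\Theta^{-k}$. Independently, all the videos of $I$ have $X_j\le t$ with probability

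$$\prod_{j\in I}(1-e^{-p_jt})\ge e^{-2m_0}.$$

These two events together imply $F_i$. Therefore

$$\Pr(Y_i>0\mid X_i=t)\le A_0\Pr(F_i\mid X_i=t),\qquad A_0=\Theta^{2m_0+1}e^{2m_0}.$$

A late video has $Y_i\le\Theta p_i/L$. By (3), Type III contributes at most

$$\frac{\Theta A_0}L\sum_ip_i\Pr(F_i)=O(A_0/L)\,B(\mathbf x).$$

Taking $L=A_0/\varepsilon$ proves (7), and hence the theorem. ∎

### D. Proof of Theorem 3

By continuity, the supremum in (1) may be taken over $u<s$. Fix $0<u<s$ with $\delta=\varphi(s)-\psi(u)>0$, and fix $0<\varepsilon<\delta/2$. In this proof, limits are taken as $C\to\infty$ with these parameters fixed. Put

$$y=u/s<1,\qquad n=\lceil\ln^2C+4d/\varepsilon\rceil,\qquad K=C-\lceil n(1-\varphi(s)+\varepsilon)\rceil .$$

The catalog has $n$ videos of rate $s$ and $K$ videos of rate $h$, where $h$ solves

$$K\psi(hy)=n(\delta-2\varepsilon).$$

We have $n=o(C)$ and $\Delta e^{-t}\le\psi(t)\le e^{-t}$. Hence

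$$hy=\ln(C/n)+O(1)=(1+o(1))\ln(C/d)\to\infty .$$

In particular $h>s$ eventually and $K\sim C$, which gives item 1.

*Traffic of $\mathbf x$.* The $K$ popular videos contribute at most $K$ to $V(1)$. The other $n$ videos contribute independent terms in $[0,1]$, each with mean $1-\varphi(s)$. By Hoeffding's inequality, $\Pr(V(1)>C-1)\le e^{-\varepsilon^2n}$ for large $C$. Lemma 1 then gives

$$\mu_i(\tau)\le e^{-p_i\alpha(\tau)}+e^{-\varepsilon^2n}.$$

The total request rate is $O(C\ln C)$ and $n\ge\ln^2C$, so the second term contributes $o(1)$ to the traffic. Moreover,

$$Kh|\varphi'(h)|=O\big(nhe^{-(1-y)h}\big)=o(n).$$

Therefore

$$B(\mathbf x)\le(1+o(1))\,r_{\mathbf x}\,ns|\varphi'(s)|. \tag{14}$$

*Traffic of $\mathbf z$ with capacity $C+d$.* We have

$$\mathbb E\tilde V(y)=K-n(\delta-2\varepsilon)+n(1-\psi(u))\ge C-1+\varepsilon n,$$

and $\operatorname{Var}\tilde V(y)\le K\psi(hy)+n\le2n$. Since $d\le\varepsilon n/4$, Chebyshev's inequality gives

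$$\Pr\big(\tilde V(y)>C+d+2\big)\to1. \tag{15}$$

The events $X_i>y\beta(\tau)$ and $\tilde V_{-i}(y)>C+d$ are independent. By Lemma 1, the popular videos alone generate traffic at least

$$(1-o(1))\,r_{\mathbf z}\,hK\psi(hy)=(1-o(1))\,r_{\mathbf z}\,\frac{n(\delta-2\varepsilon)}{y}\,\ln(C/d). \tag{16}$$

The ratio of (16) to (14) is

$$(1-o(1))\,\frac{r_{\mathbf z}}{r_{\mathbf x}}\cdot\frac{\delta-2\varepsilon}{u|\varphi'(s)|}\,\ln(C/d).$$

Now let $\varepsilon\to0$ and let $(u,s)$ approach the supremum in (1), sufficiently slowly as $C$ grows. This proves the main claim.

*Che's approximation.* In our notation, the formula of [1] for the traffic of $\mathbf x$ is $r_{\mathbf x}\sum_ip_i|\varphi'(p_it)|$, where $t$ makes $\mathbb EV(t)$ equal to the capacity. This expression decreases in $t$. We have $\mathbb EV(1)<C$ and $\mathbb E\tilde V(y)>C+d$, so $t\ge1$ for $\mathbf x$ and $t\le y$ for $\mathbf z$. Thus (14) and (16) also hold for this formula, which proves item 2.

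*Tail drop.* Raise the rate of one popular video to $p_0$, and let $Q$ be the total rate of the others. For $C\ge2$, the event in the upper bound of Lemma 1 requires at least two other videos with $X_j\le\Theta X_0$. Under $\mathbf x$, this video therefore generates traffic at most

$$p_0\,\mathbb E(\Theta QX_0)^2=2\Theta^2Q^2/p_0 .$$

The estimates for the other videos are unchanged, so (14) holds for large $p_0$. Raising a rate increases $\tilde V$ stochastically, so (15) also holds.

If $\nu\ge1-1/M$, truncation lowers $\tilde V$ by at most $1$ and removes a fraction $o(1)$ of each last chunk. By (15), the remaining $K-1$ popular videos still generate the traffic in (16).

If $\nu<1-1/M$, the tail of the modified video costs at least $p_0\int_{1-1/M}^1R(\tau)\,d\tau$. This exceeds (16) once $p_0$ is large enough, which proves item 3. ∎

### E. Proofs of Corollaries 1 and 2

Letting $u=s\to0$ in (1) gives, for any two splits,

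$$\kappa\ge\frac{w_{\mathbf z}}{w_{\mathbf x}}-\frac{r_{\mathbf z}}{r_{\mathbf x}}. \tag{17}$$

If $\mathbf x$ has one chunk, then $w_{\mathbf x}=r_{\mathbf x}=1$ and $\varphi(s)=e^{-s}$. For $u\le s$,

$$\frac{e^{-s}-\psi(u)}{ue^{-s}}=\frac1u\int_0^1\big(1-e^{s-u\beta(\tau)}\big)d\tau\le\int_0^1\beta(\tau)\,d\tau-\frac su\le\frac{w_{\mathbf z}}{r_{\mathbf z}}-1 .$$

With (17), this gives $\kappa=w_{\mathbf z}-r_{\mathbf z}$ and proves Corollary 1.

Now let $\mathbf z$ be a sub-split of $\mathbf x$, and put $\rho=r_{\mathbf z}/r_{\mathbf x}\le1$. Then $\beta\le\alpha/\rho$. By convexity of $\varphi$,

$$\psi(u)\ge\varphi(u/\rho)\ge\varphi(s)-|\varphi'(s)|\,(u/\rho-s).$$

Since $s\ge u$ in (1), this yields $\kappa\le1-\rho$.

Suppose that $\rho<1$. The set $\{\beta=1\}$ lies in the last chunk of $\mathbf x$ and omits its first sub-chunk. Hence

$$\lim_{s\to\infty}e^s\big(\varphi(s)-\psi(s)\big)=|\{\alpha=1\}|-|\{\beta=1\}|>0,$$

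so $\kappa>0$. Together with (17), this proves item 1 of Corollary 2.

If $\rho=1$, then $\tilde v_j\le v_j$ for all $j$. By Lemma 1, every chunk of video $i$ under $\mathbf z$ has miss probability at most $P_i=\Pr(V_{-i}(X_i)>C-1)$. This is exactly the miss probability of its last chunk under $\mathbf x$. Thus

$$B(\mathbf z)\le w_{\mathbf z}\sum_ip_iP_i,\qquad B(\mathbf x)\ge r_{\mathbf x}(1-x_{N-1})\sum_ip_iP_i,$$

which proves item 2. ∎

### F. Proof of Proposition 1

Let $a_i(\tau)$ be the probability that a viewer of video $i$ requests the chunk containing $\tau$, and put $t_{i\tau}=X_i/a_i(\tau)$. The proof of Lemma 1 bounds the miss probability of that chunk by the probability that

$$\sum_{j\ne i}\big|\{\tau':t_{j\tau'}\le t_{i\tau}\}\big|>C-1. \tag{18}$$

Normalize the rates and define $\Pi$, $\mathcal H$ and $\xi_i$ as in Appendix C. Arrange the points $(i,\tau)$ of the hot videos along $[0,C)$ by decreasing $t_{i\tau}$, preserving measure.

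At position $\zeta$, the other hot videos contribute at most $C-1-(\zeta-1)^+$ to (18). The cold videos contribute at most $\Pi(t_{i\tau})$. Hence (18) requires

$$\Pi(t_{i\tau})\ge\max(1,\lfloor\zeta\rfloor).$$

Each value of this threshold is taken on a set of measure at most $2$. By Lemma 2, the integral of $\mathbf 1\{(18)\}/t_{i\tau}$ over all hot points has conditional mean at most $2$ given $\mathcal H$.

Since $p_ia_i(\tau)=\xi_i/t_{i\tau}$, the total traffic is at most

$$1+2\,\mathbb E\max_{i\le C}\xi_i\le3+2\ln C .$$

Finally, $B_{\rm LRU}\ge1$ by (3). ∎
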